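# The Iteration Complexity of AdaBatchGrad: Discarded Batches Rescue the Delayed Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBatchGrad pairs a delayed AdaGrad step size with sample-based inner product and orthogonality tests, and redraws any batch that fails them. We determine its worst-case iteration complexity when the gradient noise has a bounded $q$-th moment, $q\ge2$, and the orthogonality tolerance is at least one. On smooth non-convex problems the answer jumps as the inner product tolerance $\theta$ crosses one. It is $\tilde\Theta(\varepsilon^{-4})$ for $\theta<1$ and $\tilde\Theta(\varepsilon^{-4-8/q})$ for $\theta\ge1$, hence $\tilde\Theta(\varepsilon^{-8})$ under bounded variance. The reason is that for $\theta<1$ the test squares the tail probability of the batch mean. Discarding is essential: if failed batches are kept, $\tilde\Omega(\varepsilon^{-6})$ iterations are needed under bounded variance. On convex problems no value of $\theta$ helps. The best iterate needs $\exp(\Omega(1/\varepsilon))$ iterations for $q=2$ and $\Omega(\varepsilon^{-2q/(q-2)})$ for $q>2$. We prove matching upper bounds when each rejection enlarges the batch by at least a fixed factor. The results also give the complexity of delayed AdaGrad itself under every moment assumption with $2\le q<\infty$.

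## 1 Introduction

Consider the problem
$$\min_{w\in\mathbb R^d}\{f(w)=\mathbb E_\xi f(w,\xi)\},\tag{1.1}$$
where $f$ is $L$-smooth and $f^*=\inf f>-\infty$. Samples are i.i.d., and for some $q\in[2,\infty)$ and all $w$,
$$\mathbb E\nabla f(w,\xi)=\nabla f(w),\qquad \mathbb E\|\nabla f(w,\xi)-\nabla f(w)\|^q\le\sigma^q.\tag{1.2}$$
The case $q=2$ is the usual bounded variance assumption.

Mini-batch SGD sets $w_{t+1}=w_t-\eta_tg_t$, where $g_t$ is the mean of a batch of sample gradients. The AdaBatchGrad method of Ostroukhov et al. [1] adapts both the step and the batch. Its step size is that of Li and Orabona [2]:
$$\eta_t=\frac{\alpha}{\sqrt{b_{t-1}}},\qquad b_t=\beta+\sum_{s\le t}\|g_s\|^2,\qquad L\eta_1\le\tfrac12.\tag{1.3}$$
We use the exponent $1/2$, as do the corollaries and experiments of [1]. The step is *delayed*: it ignores $g_t$, so that it does not bias the update. The batch size is governed by the approximated tests of Bollapragada, Byrd and Nocedal [3].

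**Definition 1.** For sample gradients $X_1,\dots,X_m$ with mean $\bar X\neq0$, let
$$I_\parallel=\frac1{m(m-1)}\sum_i\Big(\frac{\langle X_i,\bar X\rangle}{\|\bar X\|^2}-1\Big)^2,\qquad I_\perp=\frac{1}{m(m-1)\|\bar X\|^2}\sum_i\Big\|X_i-\frac{\langle X_i,\bar X\rangle}{\|\bar X\|^2}\bar X\Big\|^2.$$
The *inner product test* is $I_\parallel\le\theta^2$, and the *orthogonality test* is $I_\perp\le\nu^2$. A batch is *accepted* if it passes both.

The method starts with batch size $m_0\ge2$. A rejected batch is discarded and replaced by a larger one. The step size (1.3) was brought in to limit the damage done by a wrong verdict. We ask whether the roles are really assigned this way.

*Does the step size protect AdaBatchGrad from its tests, or do the tests protect it from its step size?*

### 1.1 Motivation

Section 3.2 of [1] asserts that, under bounded variance, the method inherits the complexities of [2]: $\tilde O(\varepsilon^{-2})$ on convex problems and $\tilde O(\varepsilon^{-4})$ on non-convex ones. This inference has two gaps. The theorems of [2] assume sub-Gaussian noise. They also assume unbiased gradients, whereas discarding a batch after inspecting it creates a bias.

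We show that the first gap is real, and that in the non-convex case the selection behind the second gap can close it.

The special role of $\theta=1$ comes from an identity. By Pythagoras, $I_\parallel+I_\perp=\sum_i\|X_i-\bar X\|^2/(m(m-1)\|\bar X\|^2)$, and therefore
$$\|\bar X\|^2(1-I_\parallel-I_\perp)=\frac1{m(m-1)}\sum_{i\ne j}\langle X_i,X_j\rangle.\tag{1.4}$$
A batch with nonnegative pairwise inner products thus has $I_\parallel+I_\perp\le1$, however large one of its members is.

#### 1.1.1 An accepted outlier

Let $d=1$, $w_1=0$, $\theta\ge1$, and let $\varepsilon$ be small. Put
$$p=\frac{\varepsilon^2}{\sigma^2},\quad X=\frac{\sigma^2}{\varepsilon},\quad\lambda=\varepsilon^9,\quad D=\frac{\alpha X}{m_0\sqrt{\beta+1}},\quad H=\frac{LD^2}{16\varepsilon}.$$
Let $f'=-\varepsilon-\lambda$ on $(-\infty,\eta_1\varepsilon]$ and on $[D,D+H]$. Between these intervals, add to this value a tent with slopes $\pm L$. After $D+H$, let $f'$ rise with slope $L$ to zero and stay there. Then $f(D)-f(0)\ge LD^2/8\ge(\varepsilon+\lambda)H$, so $f(0)-f^*=O(\varepsilon^2)$.

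Take $f(w,\xi)=f(w)+\varepsilon(1-\xi/p)w$ with $\xi\sim\mathrm{Bernoulli}(p)$. The variance is at most $\sigma^2$. On the two intervals every sample gradient is $-\lambda$ or $-\lambda-X$. By (1.4) every batch drawn there is accepted, whatever $\nu$ is.

Call a batch *loud* if it contains $\xi=1$, and let $T\le\varepsilon^{-8}$. The other batches together move the iterate by at most $\eta_1\varepsilon$ and add at most $1$ to $b_t$. The first loud batch moves it by between $D$ and $2\eta_1X$, which throws it over the hill. The $(i+1)$-st moves it by at most $2\alpha m_0/\sqrt i$.

Since $H\asymp\varepsilon^{-3}$, leaving $[D,D+H]$ takes $\Omega(\varepsilon^{-6})$ loud batches, while their expected number is at most $m_0pT$. So for any $\delta>0$ there is $c>0$ such that, with probability at least $1-\delta$, we have $|f'(w_t)|>\varepsilon$ for all $t\le c\varepsilon^{-8}$.

### 1.2 Contribution

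The table gives the worst-case number of iterations until some iterate has $\|\nabla f\|\le\varepsilon$ (non-convex) or $f-f^*\le\varepsilon$ (convex). It assumes $\nu\ge1$, as in the experiments of [1, 3]. The upper bounds hold for every $\nu$.

| | $q=2$ | $2<q<\infty$ |
|---|---|---|
| Non-convex, $\theta<1$ | $\tilde\Theta(\varepsilon^{-4})$ | $\tilde\Theta(\varepsilon^{-4})$ |
| Non-convex, $\theta\ge1$ or no tests | $\tilde\Theta(\varepsilon^{-8})$ | $\tilde\Theta(\varepsilon^{-4-8/q})$ |
| Convex, any $\theta$ or no tests | $\exp(\Theta(1/\varepsilon))$ | $\tilde\Theta(\varepsilon^{-2q/(q-2)})$ |

- We locate a sharp threshold at $\theta=1$ for the algorithm as it is run, selection bias included. The value $\theta=1.5$ used in [1] is on the slow side.
- We show that for $\theta<1$ the inner product test is a scale-free outlier filter, and that the gain depends on discarding the failed batch.
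- We determine the convex complexity. Only the upper bounds in this row require rejections to enlarge the batch geometrically.
- We conclude that no finite moment can replace the sub-Gaussian assumption in [2].

### 1.3 Structure

Section 2 discusses earlier work. Section 3.1 states the algorithm and fixes notation. Section 3.2 treats convex problems, and Section 3.3 treats non-convex ones. The general lemmas are proved in Appendix A.

## 2 Related work

### 2.1 Adaptive step size

AdaGrad is due to [4, 5]. Its norm version without delay has non-convex complexity $\tilde O(\varepsilon^{-4})$ under bounded variance [6, 7]. Our Lemma 4 applies the decorrelation idea of these papers to a weight that appears only in the analysis.

Unconstrained convex rates are known under light-tailed noise [2, 8, 9]. Ou and Wang [10] obtain the usual rate under bounded variance when the iterates stay in a fixed ball, and give horizon-dependent lower bounds without that condition. So it is already known that unprojected AdaGrad can miss the usual convex rate. Our convex result bounds all iterates at once, covers every $q$, and has a matching upper bound.

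For the delayed step, the closest work is by Chezhegov et al. [11]. They show that one late outlier can spoil the last iterate, which forces polynomial dependence on the confidence level. They repair this with a tuned clipping level. We know of no earlier determination of the dependence on $\varepsilon$ for the unclipped delayed step under (1.2).

Our lower bounds combine known devices: Bernoulli oracles, used for AdaGrad by Liu [12]; a drift balanced by a rare event, as in [9, Appendix B]; and noise in fresh orthogonal directions, as in [13].

### 2.2 Adaptive batch size

The norm test [14] and the tests of [3] are analysed there in exact forms that involve the true gradient. The same holds for AdAdaGrad [15] and for the fast rates in [1]. Jastrzębski [16] explains why a test on the current sample is biased and cannot in general certify the exact condition. He avoids the bias by fixing each batch size in advance. We keep the bias and show that it can be useful.

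Implementations differ in what they do with a failed batch. It is discarded in [1], used as it is in [15], and topped up in [17]. Proposition 6 shows that with the delayed step this choice changes the complexity.

## 3 Main Results

### 3.1 Background information

**Algorithm 1 (AdaBatchGrad; Algorithm 3 in [1]).** For $t=1,2,\dots$:

1. Draw a pilot batch of $m_{t-1}$ sample gradients at $w_t$.
2. If $t=1$ or the pilot is accepted, let $g_t$ be its mean and set $m_t=m_{t-1}$.
3. Otherwise set $m_t=\lceil m_{t-1}\max\{I_\parallel/\theta^2,I_\perp/\nu^2\}\rceil$. Let $g_t$ be the mean of a fresh, untested batch of this size.
4. Set $w_{t+1}=w_t-\eta_tg_t$, with $\eta_t$ from (1.3).

A pilot with mean zero is accepted if all its members vanish. Otherwise it is rejected and the size is doubled.

Our proofs use the new size only through $m_t>m_{t-1}$. The convex upper bound also assumes that, for a fixed $\kappa>1$,
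$$m_t\ge\kappa m_{t-1}\quad\text{after every rejection.}\tag{3.1}$$
This can be enforced by taking one more maximum in step 3.

Fix $\delta\in(0,1/2)$. In the non-convex case, assume $f(w_1)-f^*\le\Delta$ and let $N$ be the first $t$ with $\|\nabla f(w_t)\|\le\varepsilon$. In the convex case, assume $\|w_1-w^*\|\le R$ for a minimizer $w^*$, and let $N$ be the first $t$ with $f(w_t)-f^*\le\varepsilon$. The *complexity* $T(\varepsilon)$ is the least $T$ such that $\mathbb P(N\le T)\ge1-\delta$ for all admissible problems in all dimensions.

Constants $c,C>0$ may depend on $\alpha,\beta,L,\sigma,q,\theta,\nu,m_0,\kappa,\Delta,R,\delta$, but not on $\varepsilon$, $T$ or $d$. In upper bounds it therefore suffices to bound the failure probability by a fixed multiple of $\delta$. We take $\varepsilon$ small and $T\ge3$, and assume $\sigma>0$ in lower bounds. Tildes hide powers of $\log(1/\varepsilon)$.

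Let $\mathbb E_t$ and $\mathbb P_t$ condition on everything before iteration $t$. Write $\ell=\log T$, $q'=q/(q-1)$, and
$$\nabla_t=\nabla f(w_t),\quad V_t=f(w_t)-f^*,\quad \zeta_t=g_t-\nabla_t,\quad \mu_t=\mathbb E_t\zeta_t,$$
$$A_t=\sum_{s\le t}\eta_s,\qquad r_t=\frac{\|g_t\|^2}{b_t},\qquad s_t=\min\Big\{\frac{\|\zeta_t\|^2}{b_{t-1}},1\Big\}.$$
Let $\varphi_t$ be the conditional probability of a rejection at iteration $t$. Note that $\eta_t$, $A_t$ and the event $\{t<N\}$ are known before iteration $t$.

We use the following comparison inequality.

**Theorem 1 (Montgomery-Smith [18]).** There is a universal constant $c_0\ge1$ such that the partial sums $S_k$ of i.i.d. random vectors in a Banach space satisfy
$$\mathbb P(\|S_k\|>x)\le c_0\,\mathbb P(\|S_m\|>x/c_0)\qquad\text{for all }k\le m,\ x>0.$$

### 3.2 AdaBatchGrad on convex problems

On convex problems the damage comes from outliers that never appear. Their absence produces a drift, and no test can see it because all observed samples agree.

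**Theorem 2.** Let $f$ be convex and $\theta>0$.

(a) If $q=2$, then $T(\varepsilon)\ge e^{c/\varepsilon}$ for every $\nu$. If $q>2$ and $\nu\ge1$, then $T(\varepsilon)\ge c\,\varepsilon^{-2q/(q-2)}$. Both bounds are attained on quadratics, with or without (3.1).

(b) Under (3.1), $T(\varepsilon)\le e^{C/\varepsilon}$ for $q=2$, and $T(\varepsilon)=\tilde O(\varepsilon^{-2q/(q-2)})$ for $q>2$.

*Proof of (a).* Let $n=2^k$ with $k\ge2$, and take
$$f(x)=\frac L2x_{-1}^2+\sum_{j=0}^{k-1}\frac{\lambda_j}2x_j^2,\qquad\lambda_j=L2^{-j-2},\qquad w_1=2\sqrt{\varepsilon/L}\;e_{-1}.$$
Then $V_1=2\varepsilon$ and $\|w_1\|\le R$.

*A reference path.* Run (1.3) with the deterministic vectors
$$g_t=\nabla_t-a_je_j\quad(2^j\le t<2^{j+1},\ 0\le j<k),\qquad a_j^2=M\varepsilon2^{-j},\qquad M=\frac{1024}{L\eta_1^2}.$$
Here $\sum_{t<n}\|\zeta_t\|^2=M\varepsilon k$. If $\varepsilon k\le c$, the pathwise bound (A.1) gives $b_{n-1}\le4\beta$. Hence $\eta_t\in[\eta_1/2,\eta_1]$ for $t\le n$.

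Coordinate $j$ receives $2^j$ pushes, each of size at least $\eta_1a_j/2$. Since $2^j\eta_1\lambda_j\le1/8$, any product of at most $3\cdot2^j$ factors $1-\eta_t\lambda_j$ is at least $1/2$. So for $2^{j+1}\le t\le\min\{2^{j+2},n\}$,
$$x_j\ge\tfrac14\eta_1a_j2^j,\qquad\text{and hence}\qquad\tfrac12\lambda_jx_j^2\ge8\varepsilon.\tag{3.2}$$
Thus $V_t>\varepsilon$ for all $t\le n$.

The points $w_1,\dots,w_n$ are distinct. Indeed, for $2^j<t\le2^{j+1}$ the last nonzero coordinate of $w_t$ is $x_j$. It increases strictly on this range because $\lambda_jx_j\le a_j/8$.

*Hiding the pushes.* Choose smooth $1$-Lipschitz functions $\psi_t$, supported in disjoint small balls around the points $w_t$, with $\nabla\psi_t(w_t)=-e_j$ for $j=\lfloor\log_2t\rfloor$. Set
$$f(w,\xi)=f(w)+\sum_{t<n}a_j\Big(1-\frac{\xi^{(t)}}{p_t}\Big)\psi_t(w),\qquad\xi^{(t)}\sim\mathrm{Bernoulli}(p_t),\quad p_t=Ca_j^{q'}.$$
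In the ball around $w_t$, the $q$-th moment of the gradient noise is at most $2a_j^qp_t^{1-q}\le(\sigma/2)^q$.

Suppose that for each $t<n$, all samples drawn at iteration $t$ have $\xi^{(t)}=0$. Then each batch consists of equal vectors and is accepted, so the algorithm follows the reference path. This fails with probability at most
$$m_0\sum_tp_t\le C\sum_{j<k}2^j(\varepsilon2^{-j})^{q'/2}\le\begin{cases}C\varepsilon k,&q=2,\\ C\varepsilon^{q'/2}n^{1-q'/2},&q>2.\end{cases}$$
The bound is at most $\delta/3$ for some $k\asymp1/\varepsilon$ when $q=2$, which proves the first claim. When $q>2$, it is at most $\delta/3$ for some $n\asymp\varepsilon^{-q/(q-2)}$.

*Slowing the return when $q>2$.* Add a coordinate $v$, initially zero, on which $f$ does not depend. At iteration $n$, hide one more push of size $a_{k-1}$, this time along $v$. This costs probability at most $\delta/3$ and moves $v$ to a deterministic value $v_0>0$. Take all the balls of radius less than $v_0$.

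Apply Lemma 5 with a function $G$ of $v$ such that $G(0)=0$ and $G(v_0)=1$. After iteration $n$, the coordinates $(x,v)$ make exact gradient steps, and $\sum_{t=n}^T\eta_t\le C\sqrt T$. For $T\le cn^2$ this gives $\lambda_{k-1}\sum_{t=n}^T\eta_t\le1/2$. So $x_{k-1}$ keeps at least half its value, and (3.2) gives $V_t\ge2\varepsilon$ up to time $T$. ∎

The same problems defeat the averaged iterate used in [1, 2], because all $x_j$ are nonnegative. For $q=2$, the coordinate $x_{k-2}$ satisfies (3.2) during more than half of the run. For $q>2$, the coordinate $x_{k-1}$ is at least half of its bound during all but $n$ of the $cn^2$ iterations. In both cases the average has error above $\varepsilon$.

*Proof of (b).* Put $D_t=\|w_t-w^*\|$ and $u_t=w_t-\eta_t\nabla_t-w^*$, so that $w_{t+1}-w^*=u_t-\eta_t\zeta_t$. Convexity and smoothness give $\langle\nabla_t,w_t-w^*\rangle\ge V_t+\|\nabla_t\|^2/(2L)$. Hence
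$$\|u_t\|^2\le D_t^2-2\eta_tV_t-\eta_t^2\|\nabla_t\|^2.\tag{3.3}$$

**Case $q>2$.** Let $\Phi_t=(1+D_t^2+2\sum_{s<t}\eta_sV_s)^{1/2}$ and $F_t(u)=(1+\|u\|^2+2\sum_{s\le t}\eta_sV_s)^{1/2}$. Then $\Phi_{t+1}=F_t(u_t-\eta_t\zeta_t)$, and $F_t(u_t)\le\Phi_t$ by (3.3). The function $F_t$ is $1$-Lipschitz and $1$-smooth, so
$$\begin{aligned}\mathbb E_t\Phi_{t+1}&\le\Phi_t+\eta_t\|\mu_t\|+2\,\mathbb E_t\min\{\eta_t^2\|\zeta_t\|^2,\eta_t\|\zeta_t\|\}\\&\le\Phi_t+\eta_t\|\mu_t\|+2\alpha^2\mathbb E_ts_t+C\eta_t(\mathbb E_ts_t)^{1/q'}.\end{aligned}$$
The second line uses the first entry of the minimum on $\{s_t<1\}$, and the second entry with Hölder's inequality on $\{s_t=1\}$.

Fix $A\ge\max\{1,2\eta_1\}$, and let $n$ be the last $t\le T$ with $A_t\le A$. Then $\sum_{t\le n}\eta_t^q\le CA$. Summing over $t\le n$ and using Hölder's inequality with Lemmas 1 and 3 gives
$$\mathbb E\Phi_{n+1}\le C\ell A^{1/q}.$$
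If $N>T$ and $A_T>A$, then $A_n\ge A/2$, so $\Phi_{n+1}\ge\sqrt{\varepsilon A}$. By Markov's inequality and Lemma 2,
$$\mathbb P(N>T)\le C\ell\,\varepsilon^{-1/2}A^{1/q-1/2}+CA^2/T.$$
It suffices to take $A=(C\ell^2/\varepsilon)^{q/(q-2)}$ and $T\ge CA^2$.

**Case $q=2$.** We divide the squared distance by the accumulated step size, in the spirit of Hardy's inequality. Fix $H\ge\eta_1$ and put $H_t=H+A_t$. Then
$$\eta_t/H_t\ge\tfrac12\log(H_t/H_{t-1}).\tag{3.4}$$
For an event $\mathcal G_t$ determined by the end of iteration $t$, let $h_t=\mathbb E_t[\zeta_t1_{\mathcal G_t}]$. We have
$$1_{\mathcal G_t}D_{t+1}^2\le\|u_t-\eta_t\zeta_t1_{\mathcal G_t}\|^2,\qquad 2\|u_t\|\|h_t\|\le D_t^2/H_{t-1}+H_{t-1}\|h_t\|^2.$$
Together with (3.3), these give
$$\frac{\mathbb E_t[1_{\mathcal G_t}D_{t+1}^2]}{H_t}\le\frac{D_t^2}{H_{t-1}}+\eta_t\|h_t\|^2+\frac{\eta_t^2\mathbb E_t[\|\zeta_t\|^21_{\mathcal G_t}]-2\eta_tV_t-\eta_t^2\|\nabla_t\|^2}{H_t}.\tag{3.5}$$
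Let $K\ge1$ be a large constant, $B=(K/\varepsilon)^2$, and $T_1=\lceil B^{3/2}e^{2K/\varepsilon}/\alpha\rceil$. The constants $C_1,C_2$ below do not depend on $K$.

*While the step is large.* Take $H=B$ and $\mathcal G_t=\{b_t\le B\}$. Then
$$\|h_t\|^2\le2\|\mu_t\|^2+2\sigma^2\mathbb P_t(\mathcal G_t^c),\qquad \mathbb E\sum_t1_{\mathcal G_{t-1}}\mathbb P_t(\mathcal G_t^c)\le1,\qquad\sum_t\|g_t\|^21_{\mathcal G_t}\le B.$$
Also $\|\zeta_t\|^2\le2\|g_t\|^2+2\|\nabla_t\|^2$ and $\eta_t\|\nabla_t\|^2\le V_t$. Multiply (3.5) by $1_{\mathcal G_{t-1}}$, sum, and use Lemma 1 to obtain
$$\mathbb E\sum_t1_{\mathcal G_{t-1}}\frac{\eta_tV_t}{H_t}\le C_1.$$
If $N>T_1$ and $b_{T_1}\le B$, then $H_{T_1}/H\ge\alpha T_1B^{-3/2}\ge e^{2K/\varepsilon}$. By (3.4) the sum is then at least $K$. So this event has probability at most $C_1/K$.

*Once the step is small.* On $\mathcal E=\{b_{T_1}>B\}$ we have $\eta_t\le\alpha\varepsilon/K$ for $t>T_1$. Since $D_{t+1}\le D_t+\eta_1\|\zeta_t\|$, we also have $\mathbb ED_{T_1+1}^2\le CT_1^2$.

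Now take $H=T_1^2$, let $\mathcal G_t$ be the sure event, and put $\Lambda_t=\sum_{T_1<s\le t}\eta_s/H_s$. Summing (3.5) gives
$$\mathbb E\Big[1_{\mathcal E}\sum_{t>T_1:\ \Lambda_t\le2K/\varepsilon}\frac{\eta_tV_t}{H_t}\Big]\le C+\sigma^2\cdot\frac{\alpha\varepsilon}K\cdot\frac{2K}\varepsilon\le C_2.$$
If $N>T$ and $\Lambda_T\ge K/\varepsilon$, the sum is at least $K$, because the increments of $\Lambda_t$ are at most $1$. This happens on $\mathcal E$ with probability at most $C_2/K$.

If instead $\Lambda_T<K/\varepsilon$, then (3.4) gives $A_T\le(T_1^2+\eta_1T_1)e^{2K/\varepsilon}$. Fix $K\ge(C_1+C_2)/\delta$. By Lemma 2 this last event has probability at most $\delta$ once $T\ge e^{C/\varepsilon}$. ∎

### 3.3 AdaBatchGrad on non-convex problems

Here the damage comes from outliers that do appear. It is measured by the largest jump of the accumulator,
$$J_T=\max_{t\le T}b_t/b_{t-1}.$$
Lemma 4 shows that with probability at least $1-\delta$,
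$$\sum_{t\le T}\eta_t\|\nabla_t\|^2\le C\ell^2J_T,\qquad\max_{t\le T}\frac{\|\nabla_t\|^2}{b_{t-1}}\le C\ell.\tag{3.6}$$
We first bound $J_T$ with no help from the tests.

**Theorem 3.** For all $\theta,\nu>0$, we have $T(\varepsilon)=\tilde O(\varepsilon^{-4-8/q})$. If $\theta\ge1$ and $\nu\ge1$, then $T(\varepsilon)\ge c\,\varepsilon^{-4-8/q}$. For $q=2$ and $\theta\ge1$, the lower bound holds for every $\nu$, already with $d=1$.

*Proof.* **Upper bound.** Assume $\varepsilon^2\le\beta$. For $t<N$ we have $\min\{\|\nabla_t\|^2/b_{t-1},1\}\ge\varepsilon^2/b_{t-1}$. Lemmas 1 and 3 therefore give
$$\mathbb E\sum_{t\le T}1_{\{t<N\}}\Big(\frac{\|\zeta_t\|^2}{b_{t-1}}\Big)^{q/2}\le C\,\mathbb E\sum_{t\le T}\frac{1_{\{t<N\}}}{b_{t-1}}\le\frac{C\ell}{\varepsilon^2}.$$
Combine Markov's inequality with (3.6). Outside an event of probability $2\delta$, the event $N>T$ implies
$$J_T\le1+2\max_{t\le T}\frac{\|\nabla_t\|^2+\|\zeta_t\|^2}{b_{t-1}}\le C\ell\varepsilon^{-4/q},\qquad\text{and so}\qquad A_T\le C\ell^3\varepsilon^{-2-4/q}.$$
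By Lemma 2 the last event has probability at most $\delta$ once $T\ge C\ell^6\varepsilon^{-4-8/q}$.

**Lower bound.** The last assertion was proved in Section 1.1.1. For general $q$, set
$$P_0=\frac\Delta4,\quad n=\Big\lfloor\frac{P_0}{2\eta_1\varepsilon^2}\Big\rfloor,\quad p=\frac{\log(3/\delta)}n,\quad X=\frac{\sigma}{2p^{1/q}},\quad D=\frac{\alpha X}{m_0\sqrt{\beta+2P_0/\eta_1}},\quad P_1=cD^2.$$
Thus $P_1\asymp\varepsilon^{-4/q}$.

Fix a smooth nonincreasing $h:\mathbb R\to[0,4]$ with bounded derivatives and $h'=-2$ on $[0,1]$. Fix a smooth $G_0:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ outside $(-1,1)$. Let $G(y)=G_0(y/D)$, start at the origin, and take
$$f(x,y)=P_0\,h(\varepsilon x/P_0)+P_1\,G(y)\,h(\varepsilon x/P_1).$$
The Hessian has norm $O(\varepsilon^2/P_0+\varepsilon^2/P_1+\varepsilon/D+P_1/D^2)$, which is at most $L$ for small $c$ and $\varepsilon$. Also $f\ge0$ and $f(0,0)\le\Delta$.

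Add the noise term $\xi\int_0^y(1-G)$, where $\xi=\pm X$ with probability $p/2$ each and $\xi=0$ otherwise. Add also the term from Lemma 5 for this $G$. Then (1.2) holds by Minkowski's inequality.

While $y=0$ and $t\le n$, we have $0\le x\le P_0/\varepsilon$ and $b_{t-1}\le\beta+2P_0/\eta_1$, and the sample gradients are $(-2\varepsilon,\xi_i)$. Except with probability $e^{-pn}+nm_0^2p^2\le2\delta/3$, a nonzero $\xi$ appears by iteration $n$, and the first batch containing one contains exactly one.

By (1.4) that batch is accepted. It moves $y$ to a point with $|y|\ge D$. There the $\xi$-noise and $\partial_yf$ vanish, so $y$ never moves again.

From then on $-C\varepsilon\le\partial_xf\le0$, and $\partial_xf\le-2\varepsilon$ as long as $x\le P_1/\varepsilon$. By Lemma 5, $x\le P_0/\varepsilon+C\varepsilon\sqrt T$ up to time $T$. Hence $N>T$ with probability at least $1-\delta$ whenever $T\le cP_1^2/\varepsilon^4$. ∎

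For $\theta<1$, a batch with a large mean can pass only if both halves of a random split have a fixed chance of having large means. This squares the tail, much as in the Hoffmann-Jørgensen inequality.

**Proposition 4.** Let $\theta<1$. There is $K\ge1$, depending only on $\theta$, with the following property. Let $X_1,\dots,X_m$, $m\ge2$, be i.i.d. vectors, and let $\mathcal A$ be the event that they pass the inner product test. Then for all $x>0$,
$$\mathbb P(\mathcal A,\ \|\bar X\|>Kx)\le K\,\mathbb P(\|\bar X\|>x)^2.\tag{3.7}$$
If moreover $\mathbb E\|X_1-\mathbb EX_1\|^2\le\sigma^2$, then
$$\mathbb E\Big[1_{\mathcal A}\big(\|\bar X\|-K(x+\|\mathbb EX_1\|)\big)_+^2\Big]\le K^3\,\frac{\sigma^2}m\,\mathbb P(\|\bar X\|>x).\tag{3.8}$$

*Proof.* Let $S=\sum_iX_i\ne0$ and $v_i=\langle X_i,S\rangle/\|S\|^2$. Then $\sum_iv_i=1$ and $I_\parallel=(m\sum_iv_i^2-1)/(m-1)$. Hence
$$\sum_{i\ne j}v_iv_j=\frac{m-1}m(1-I_\parallel).$$
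Let $U$ be an independent uniform subset of $\{1,\dots,m\}$ of size $k=\lfloor m/2\rfloor$, and put $v_U=\sum_{i\in U}v_i$. With $a=(1-\theta^2)/9$, on $\mathcal A$ we have
$$\mathbb E_U[v_U(1-v_U)]=\frac{k(m-k)}{m^2}(1-I_\parallel)\ge2a.$$
Since $v_U(1-v_U)\le1/4$, the event $v_U(1-v_U)>a$ has probability at least $4a$ over $U$. On this event both $v_U$ and $1-v_U$ exceed $a$. So the sums over $U$ and over its complement both have norm greater than $a\|S\|$.

Given $U$, these two sums are independent. By Theorem 1, for $y>0$,
$$4a\,\mathbb P(\mathcal A,\|S\|>y)\le\mathbb P(\|S_k\|>ay)\,\mathbb P(\|S_{m-k}\|>ay)\le c_0^2\,\mathbb P(\|S\|>ay/c_0)^2.$$
This is (3.7) with $K=c_0^2/a$.

By (3.7), the left side of (3.8) is at most
$$K\int_0^\infty2y\,\mathbb P\big(\|\bar X\|>x+\|\mathbb EX_1\|+y/K\big)^2dy.$$
Bound one of the two factors by $\mathbb P(\|\bar X\|>x)$ and the other by $\mathbb P(\|\bar X-\mathbb EX_1\|>y/K)$. The remaining integral is at most $K^2\sigma^2/m$. ∎

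The right side of (3.8) can be summed along the run. A large pilot mean either doubles the accumulator or raises the batch size. Doublings are few, and the factor $1/m$ makes the increases cheap in total.

**Theorem 5.** Let $\theta<1$ and $q\ge2$. For every $\nu$,
$$T(\varepsilon)=\tilde O\big(\varepsilon^{-2}+\sigma^2\varepsilon^{-4}\big),$$
with a constant that stays bounded as $\sigma\to0$. If $\nu\ge1$, then $T(\varepsilon)\ge c\,\varepsilon^{-4}$.

*Proof.* Put
$$Y_t=\big(\|g_t\|-K(\sqrt{b_{t-1}}+\|\nabla_t\|)\big)_+^2.$$
Since $Y_t\le\|\zeta_t\|^2$, we have $\mathbb EY_1\le\sigma^2$. For $t\ge2$, rejections contribute at most $\varphi_t\sigma^2/m_{t-1}$ to $\mathbb E_tY_t$.

For accepted pilots, use (3.8) with $x=\sqrt{b_{t-1}}$. A pilot whose mean has norm above $x$ is either rejected or gives $r_t>1/2$. Its probability is therefore at most $\varphi_t+2\mathbb E_tr_t$. Altogether,
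$$\mathbb E_tY_t\le C\sigma^2\Big(\frac{\varphi_t}{m_{t-1}}+\mathbb E_tr_t\Big).$$
By Lemmas 1 and 2, $\mathbb E\sum_{t\le T}Y_t\le C\ell$.

Combine Markov's inequality with (3.6). Outside an event of probability $2\delta$, for all $t\le T$,
$$\|g_t\|^2\le3K^2(b_{t-1}+\|\nabla_t\|^2)+3Y_t\le C\ell\,b_{t-1}.$$
So $J_T\le C\ell$, and $N>T$ forces $A_T\le C\ell^3\varepsilon^{-2}$. By Lemma 2 this has probability at most $\delta$ once $T\ge C(\ell^3\varepsilon^{-2}+\ell^6\sigma^2\varepsilon^{-4})$. None of these constants grows as $\sigma$ decreases.

For the lower bound, take $f(x)=P_0h(\varepsilon x/P_0)$ from the proof of Theorem 3, and apply Lemma 5 with $G\equiv1$. The derivative equals $-2\varepsilon$ on $[0,P_0/\varepsilon]$, and $0\le x\le C\varepsilon\sqrt T$ up to time $T$. ∎

One might prefer not to waste the failed batch. That loses the gain.

**Proposition 6.** Let $q=2$ and $\theta,\nu>0$. Change step 3 of Algorithm 1 so that a rejected pilot is kept. It may be used as it is, with the new size taking effect at the next iteration, or it may be topped up once to the new size. In both cases
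$$T(\varepsilon)\ge c\,\varepsilon^{-6}/\log(1/\varepsilon).$$

*Proof.* Use the example of Section 1.1.1, with $m_0$ replaced by $\bar m=\max\{m_0,\lceil m_0/\theta^2\rceil\}$ in the definition of $D$.

No rejection occurs before the first loud batch, say at time $t_0$. That batch has $I_\parallel\le1$ and $I_\perp=0$, so it is used with size at most $\bar m$. The iterate lands in $[D,C/\varepsilon]$.

Afterwards, while the iterate is in $[D,D+H]$, we have $-2X\le g_t<0$ and $b_{t-1}\ge X^2/\bar m^2$. Hence $\eta_t^2g_t^2\le Cr_t$ and $\sum_{t_0<t\le T}r_t\le\log(1+4\bar m^2T)$. By Cauchy–Schwarz the iterate travels at most $C\sqrt{T\log T}$. It must travel a distance of order $H\asymp\varepsilon^{-3}$ to leave the interval. ∎

The first variant in Proposition 6 is unbiased. For $\theta<1$, the biased Algorithm 1 therefore has polynomially smaller worst-case complexity than its unbiased counterpart.

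**Corollary 1.** SGD with step size (1.3) and any fixed batch size has the complexities in the last two rows of the table in Section 1.2.

*Proof.* The upper bounds in Theorems 2 and 3 use the batch rule only through Lemma 1, which holds with $\mu_t=\varphi_t=0$. No batch is rejected in the runs that give their lower bounds. ∎

## 4 Conclusion

Under a finite moment assumption, the delayed step size does not by itself give AdaBatchGrad the usual rates. On non-convex problems the approximated inner product test restores the rate $\tilde O(\varepsilon^{-4})$ when $\theta<1$, by discarding batches dominated by one sample. With $\nu\ge1$, or under bounded variance with any $\nu$, no larger $\theta$ does so. On convex problems the obstacle is a drift that leaves no trace in the batch, and under bounded variance it makes the complexity exponential.

Our bounds count iterations, as do those of [1], and do not bound the number of samples. We have not determined the convex complexity without (3.1), and for $\nu<1$ only some of the lower bounds apply.

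## Appendix A. Auxiliary information

We use the standard inequality $\|\nabla_t\|^2\le2LV_t$. With (1.3) it gives $\eta_t\|\nabla_t\|^2\le V_t$. In the convex case, $V_1\le LR^2/2$.

**Lemma 1 (selection bias).** We have $\mathbb E_t\|\zeta_t\|^2\le\sigma^2$, $\mathbb E_t\|\zeta_t\|^q\le2\sigma^q$, and
$$\mathbb E\sum_{t\le T}\frac{\varphi_t}{m_{t-1}}\le\ell,\qquad\mathbb E\sum_{t\le T}\|\mu_t\|^2\le\sigma^2\ell.$$
Under (3.1), also $\mathbb E\sum_{t\ge1}\|\mu_t\|^{q'}\le C$.

*Proof.* Let $\chi_t$ indicate a rejection, and let $\zeta'$ and $\zeta''$ be the errors of the pilot and of the fresh batch. Then $\zeta_t=(1-\chi_t)\zeta'+\chi_t\zeta''$. Both batches have size at least two, which gives the moment bounds.

Given the pilot, $\zeta''$ is centred, so $\mu_t=-\mathbb E_t[\chi_t\zeta']$. Cauchy–Schwarz gives $\|\mu_t\|^2\le\sigma^2\varphi_t/m_{t-1}$. There are at most $T-1$ rejections, and they occur at distinct sizes. Hence $\sum_{t\le T}\chi_t/m_{t-1}\le\sum_{j=2}^T1/j\le\ell$.

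The Marcinkiewicz–Zygmund inequality in Hilbert space gives $\mathbb E_t\|\zeta'\|^q\le Cm_{t-1}^{-q/2}$. By Hölder's inequality, $\|\mu_t\|^{q'}\le C\varphi_tm_{t-1}^{-q'/2}$. Under (3.1), the sum $\sum_t\chi_tm_{t-1}^{-q'/2}$ is bounded by a geometric series. ∎

**Lemma 2 (accumulated step size).** For any vectors $g_t$,
$$\sqrt{b_T}\le\sqrt\beta+\frac1\alpha\Big(2V_1+\sum_{t\le T}\eta_t\|\zeta_t\|^2\Big).\tag{A.1}$$
For Algorithm 1 and every $A>0$,
$$\mathbb P(A_T\le A)\le\frac{CA(1+\sigma^2A)}T,\qquad\mathbb E\sum_{t\le T}r_t\le\mathbb E\log\frac{b_T}\beta\le C\ell.$$

*Proof.* Smoothness and $2\langle\nabla_t,g_t\rangle\ge\|g_t\|^2-\|\zeta_t\|^2$ give
$$V_{t+1}\le V_t-\tfrac14\eta_t\|g_t\|^2+\tfrac12\eta_t\|\zeta_t\|^2.$$
Summing and using $\eta_t\|g_t\|^2\ge2\alpha(\sqrt{b_t}-\sqrt{b_{t-1}})$ proves (A.1).

Since $A_t$ is known before iteration $t$, we have $\mathbb E\sum_t1_{\{A_t\le A\}}\eta_t\|\zeta_t\|^2\le\sigma^2A$. So $\mathbb E[\sqrt{b_T}\,1_{\{A_T\le A\}}]\le C(1+\sigma^2A)$. On $\{A_T\le A\}$ we have $\sqrt{b_T}\ge\alpha T/A$, which proves the probability bound.

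Finally, (A.1) gives $\mathbb E\sqrt{b_T}\le CT$. Apply Jensen's inequality and $r_t\le\log(b_t/b_{t-1})$. ∎

**Lemma 3 (the accumulator controls the gradient and the clipped noise).**
$$\mathbb E\sum_{t\le T}\Big(\min\Big\{\frac{\|\nabla_t\|^2}{b_{t-1}},1\Big\}+s_t\Big)\le C\ell.$$

*Proof.* Put $b=b_{t-1}$ and $\pi=\mathbb E_t\min\{\|g_t\|^2/b,1\}\le2\mathbb E_tr_t$. By Lemmas 1 and 2, it suffices to bound the conditional mean of the $t$-th term by $C(\pi+\|\mu_t\|^2)$. This is immediate if $\pi\ge1/2$.

Otherwise, split $\mathbb E_t\|g_t\|$ according to the event $\{\|g_t\|^2>b\}$, which has probability at most $\pi$:
$$\|\nabla_t\|\le\|\mu_t\|+\mathbb E_t\|g_t\|\le\|\mu_t\|+\sqrt{b\pi}+\pi\|\nabla_t\|+\sigma\sqrt\pi.$$
Since $b\ge\beta$, this gives $\|\nabla_t\|^2/b\le C(\pi+\|\mu_t\|^2)$. Also $\mathbb E_ts_t\le2\pi+2\|\nabla_t\|^2/b$. ∎

**Lemma 4 (self-normalized descent).** The bounds (3.6) hold with probability at least $1-\delta$.

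*Proof.* Let
$$Q_t=1+\sum_{s\le t}\eta_s^2\|g_s\|^2,\qquad\rho_t=1-\frac{Q_{t-1}}{Q_t},\qquad\gamma_t=\frac{\eta_t}{Q_{t-1}}\le\eta_1.$$
Since $Q_t\le Cb_t$, Lemma 2 gives $\mathbb E\sum_{t\le T}\rho_t\le\mathbb E\log Q_T\le C\ell$. By smoothness,
$$V_{t+1}\le\big(V_t-\eta_t\|\nabla_t\|^2\big)-\eta_t\langle\nabla_t,\zeta_t\rangle+\tfrac L2(Q_t-Q_{t-1}).$$
The first bracket is nonnegative. Dividing by $Q_t\ge Q_{t-1}$ therefore gives
$$\frac{V_{t+1}}{Q_t}\le\frac{V_t}{Q_{t-1}}-\gamma_t\|\nabla_t\|^2-\gamma_t\langle\nabla_t,(1-\rho_t)\zeta_t\rangle+\frac L2\rho_t.$$
Moreover, $\|\mathbb E_t[(1-\rho_t)\zeta_t]\|\le\|\mu_t\|+\sigma\sqrt{\mathbb E_t\rho_t}$.

Define the nonnegative process $Z_n=V_{n+1}/Q_n+\frac12\sum_{t\le n}\gamma_t\|\nabla_t\|^2$. Young's inequality gives
$$\mathbb E_tZ_t\le Z_{t-1}+\eta_1\|\mu_t\|^2+(\eta_1\sigma^2+L/2)\,\mathbb E_t\rho_t.$$
Stopping when $Z_n$ first exceeds $z$, and using Lemma 1, we get $\mathbb P(\max_{n\le T}Z_n>z)\le C\ell/z$.

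So with probability at least $1-\delta$, both $\max_{n\le T}Z_n$ and $\log(b_T/\beta)$ are at most $C\ell$. On this event,
$$\|\nabla_t\|^2\le2LV_t\le C\ell Q_{t-1}\le C\ell b_{t-1},\qquad\sum_{t\le T}\eta_t\|\nabla_t\|^2\le C\ell Q_T.$$
Finally, $Q_T=1+\alpha^2\sum_{t\le T}r_tb_t/b_{t-1}\le1+\alpha^2J_T\log(b_T/\beta)\le C\ell J_T$. ∎

**Lemma 5 (noise that passes the tests).** Let $\nu\ge1$ and $T\ge1$, and let $G:\mathbb R^d\to[0,1]$ be smooth with bounded gradient. One can add coordinates on which $f$ does not depend, and add to $f(w,\xi)$ a centred term whose gradient has norm at most $\sigma/2$, with the following effect. Outside an event of probability $\delta/3$, for $t\le T$ and as long as no batch has been rejected:

1. At an iterate with $G=0$, the term does not affect the sample gradients.
2. At an iterate with $G=1$ and no other noise, the batch is accepted and the old coordinates make an exact gradient step.
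3. The step sizes of the iterations in item 2 sum to at most $C\sqrt T$.

*Proof.* Add coordinates $z\in\mathbb R^{d'}$, initially zero, and choose $\rho>0$ with $\rho\|\nabla G\|\le1$ everywhere. Use the term
$$\pm\frac\sigma4\,\rho\,G(w)\sin(z_j/\rho),$$
with a uniform sign and a uniform index $j\le d'$. Its gradient has norm at most $\sigma/2$.

For $d'\ge3(m_0T)^2/\delta$, the first $m_0T$ indices are distinct except with probability $\delta/3$. Then $z_j=0$ whenever $j$ is drawn, so the gradient of the term is $\pm\frac\sigma4G(w)e_j$. This proves item 1.

In the setting of item 2, the inner products $\langle X_i,\bar X\rangle$ are all equal, so $I_\parallel=0$. The pairwise inner products equal $\|\nabla_t\|^2\ge0$, so $I_\perp\le1$ by (1.4). The batch is therefore accepted.

Each such iteration adds at least $\sigma^2/(16m_0)$ to $b_t$. The $i$-th of them thus has step size at most $C/\sqrt i$, which proves item 3. ∎
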